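# Limits of Embedding Learning in Continuous Language Flows with Token Identity Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous language flows add Gaussian noise to token embeddings and learn to recover the tokens. Jiang et al. (2026) train such a flow with the Brier loss and freeze its embeddings, assuming that no other embedding has much smaller Bayes risk. We determine what the choice of embedding can do to this risk, for arbitrary text distributions, vocabularies, lengths and dimensions.

At signal-to-noise ratio (SNR) $t$, no normalized embedding carries more information than the one-hot embedding, up to $\frac t2e^{-t/4}$ nats per token. The worst-case excess is asymptotically $\frac14\sqrt{\pi t}\,e^{-t/4}$. We then characterize the risk curves that embeddings can produce at high SNR. A curve is attainable if and only if its speed-up over one-hot averages at most one on every final fraction of the recovered tokens. It follows that a data-independent embedding is asymptotically optimal for all texts if and only if the loss weight per unit of log-SNR is nondecreasing. Where the weight decreases, any substantial gain is paid for with lost information. Under likelihood weighting, learning the embedding lowers the Bayes risk by at most one nat per token.

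## 1 Introduction

A language model that generates by denoising needs a continuous representation of its tokens. Diffusion and flow models for text assign a vector to each token, corrupt these vectors with Gaussian noise, and train a network to undo the corruption (Li et al., 2022; Dieleman et al., 2022). The embedding therefore fixes a noisy channel, and with it the difficulty of the network's task.

Current models treat this channel in three ways. FLM uses one-hot vectors (Lee et al., 2026). LangFlow and RePlaid learn the embedding together with the network (Chen et al., 2026; Yang et al., 2026). ConvergeFlow and Token Identity Brier Flow (TIBF) freeze a pretrained embedding (Li et al., 2026; Jiang et al., 2026).

Jiang et al. analyze this choice under the Brier loss. They split the risk into a Bayes term, which depends on the embedding but not on the network, and a fitting term. They define $\delta_{\rm rep}$ as the largest reduction of the Bayes term available from changing the embedding, and they assume that it is small. This leaves open how large it can be, which embeddings make it small, and what is given up when the embedding is optimized. For reconstruction error these questions are degenerate, since identical embeddings have zero risk. For the Brier loss they form a real design problem.

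There are two reasons to expect a large gain. Token frequencies are uneven, and an embedding can place frequent tokens far apart. Text is also dependent, and an embedding that groups related tokens reveals their common features early, which helps to identify other tokens. We show that neither effect adds more than an exponentially small amount of information. An embedding can still move risk from one noise level to another, and we find the exact rule governing that exchange.

The paper makes three contributions.

1. We prove that the one-hot embedding is nearly the most informative normalized embedding for every text distribution at once, with an asymptotically exact error term (Theorem 1).

2. We prove a nonasymptotic bound on how much any embedding can accelerate token recovery (Theorem 2). At high SNR this bound is the only constraint (Theorem 3).

3. We determine the loss weightings for which a fixed embedding is optimal for all texts (Theorem 4). Consequences include a bound on $\delta_{\rm rep}$ for any given embedding and a likelihood interpretation of the Brier loss.

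All results concern the Bayes term. They do not say which embedding is easiest for a finite network to fit.

## 2 Background and Problem Formulation

### 2.1 Gaussian Observations of Token Embeddings

A *text* is a random sequence $Y=(Y_1,\dots,Y_L)\in[V]^L$ with an arbitrary joint law. Its entropy per token is $h=H(Y)/L$, in nats. An *embedding* $E$ is a list of unit vectors $e_1,\dots,e_V$ in any dimension $d$, and $G$ is its Gram matrix. At SNR $t$ we observe

$$Z_\ell=\sqrt t\,e_{Y_\ell}+\xi_\ell,\qquad \ell=1,\dots,L,$$

with independent standard Gaussian noise. This is the path of Jiang et al., whose embeddings have squared norm $d$, after setting $t=de^{-\gamma}$. The symbol $\circ$ denotes the one-hot embedding $e_v=\delta_v$.

Let $q_\ell$ be the posterior of $Y_\ell$ given the whole of $Z$. The Brier error, the reconstruction error and the information per token are

$$B_E(t)=\frac1L\sum_\ell\mathbb E\big[1-\|q_\ell\|^2\big],\qquad M_E(t)=\frac1L\sum_\ell\mathbb E\big[1-q_\ell^\top Gq_\ell\big],\qquad I_E(t)=\frac{I(Y;Z)}L.$$

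The function $B_E$ is continuous and nonincreasing. The I–MMSE identity gives $M_E=2I_E'$ (Guo et al., 2005). In particular, $B_\circ=2I_\circ'$ and $\int_0^\infty B_\circ\,dt=2h$. We write

$$D_E=I_\circ-I_E$$

for the information lost relative to one-hot.

### 2.2 Identity Risk and Remaining Embedding Improvement

Training combines a density on log-SNR with a loss weight. Call their product $W(t)\ge0$. The minimum half-Brier risk and the remaining improvement are

$$\mathcal R^*_W(E)=\frac12\int_0^\infty B_E(t)\,W(t)\,\frac{dt}t,\qquad \delta_{\rm rep}(E_0)=\mathcal R_W^*(E_0)-\inf_E\mathcal R_W^*(E).$$

The infimum ranges over all dimensions, so our upper bounds also hold when $d$ is fixed. We take $W$ right-continuous, with $\mathcal R^*_W(\circ)<\infty$. We call $W$ *regular* if it has bounded variation and vanishes near zero. *Likelihood weighting* is $W(t)=t$.

### 2.3 Recovery Curves and the Problem Addressed

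For $0<y<1$, define the *recovery curve*

$$\tau_E(y)=\operatorname{Leb}\{t>0:B_E(t)>y\}\in[0,\infty].$$

This is the SNR at which the Brier error falls to $y$. For $t>0$, we have $B_E(t)\le y$ exactly when $t\ge\tau_E(y)$. When each token is either identified or highly uncertain, $y$ is the fraction of tokens still unidentified.

The ratio $\tau_\circ(y)/\tau_E(y)$ is the *speed-up* of $E$ at that stage. The recovery curve determines $\mathcal R^*_W(E)$ for every $W$, so we ask which speed-ups are possible.

## 3 Main Results

### 3.1 Information Carried by an Arbitrary Embedding

One function controls all the error terms. For a standard normal $N$, put

$$A=e^{\sqrt tN-t/2},\qquad \phi(s)=\mathbb Ee^{-sA},\qquad \psi=-\phi',\qquad \beta(t)=\int_0^\infty\frac{\psi(s)^2}{\phi(s)}\,ds. \tag{1}$$

Lemma 2 shows that $\beta(t)\le e^{-t/4}$ and $\int_0^\infty\beta\,dt\le2$.

**Theorem 1 (Near-optimality of one-hot observations).** For every text, every embedding and every $t>0$,

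$$I_E(t)\le I_\circ(t)+\frac t2\beta(t),\qquad M_E(t)\le B_E(t)+\beta(t). \tag{2}$$

The first bound is asymptotically exact. With the supremum taken over all texts and embeddings,

$$\sup\,[I_E(t)-I_\circ(t)]\sim\frac t2\beta(t)\sim\frac{\sqrt{\pi t}}4\,e^{-t/4}\qquad(t\to\infty).$$

Information is concave in the Gram matrix, so it suffices to bound its derivative at the one-hot embedding. That derivative involves the matrix of posterior confusions. We show that the off-diagonal part of this matrix becomes positive semidefinite after adding a diagonal of trace at most $\beta(t)$, whatever the prior. Appendix A gives the proof.

### 3.2 Attainable Recovery Curves

Theorem 1 does not order the Brier errors, because a less informative embedding can still identify some tokens earlier. The next result gives the price.

**Theorem 2 (Speed-up inequality).** For every text, every embedding and every $T>0$, with $x=B_E(T)$,

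$$\boxed{\ \int_0^{x}\frac{\tau_\circ(y)}{\tau_E(y)}\,dy\ \le\ x-\frac{2D_E(T)}T\ \le\ x+\beta(T).\ } \tag{3}$$

Thus an early speed-up must be offset by a later slowdown. To state the converse we let the SNR scale grow. This is the regime of high token entropy, since an isolated uniform token of entropy $h$ is identified from its one-hot observation near $t=2h$.

Let $\theta_\circ,\theta:[0,1]\to(0,\infty)$ be nonincreasing. Call the pair *attainable* if there are texts, embeddings $E_k$ and scales $n_k\to\infty$ for which $\tau_\circ/n_k\to\theta_\circ$ and $\tau_{E_k}/n_k\to\theta$ in measure.

**Theorem 3 (Characterization of recovery curves).** The pair $(\theta_\circ,\theta)$ is attainable if and only if

$$\int_0^x\frac{\theta_\circ(y)}{\theta(y)}\,dy\le x\qquad\text{for every }x\in[0,1]. \tag{4}$$

Letting $x\downarrow0$ gives $\theta(0+)\ge\theta_\circ(0+)$, so no embedding completes recovery earlier than one-hot on this scale. The attaining embeddings are hierarchical: tokens that share a feature share a component. Appendix B proves both theorems.

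### 3.3 Frozen versus Learned Embeddings

The cost of fixing the embedding before seeing the text is

$$\operatorname{Reg}(W)=\sup_V\ \inf_{E_0}\ \sup_{\text{texts over }[V]}\ \delta_{\rm rep}(E_0).$$

Write $W_n(t)=W(t/n)$ for the weight shifted to SNR scale $n$.

**Theorem 4 (When a fixed embedding suffices).**

(a) If $W$ is nondecreasing and $W(0+)=0$, then for every text and embedding,

$$\mathcal R_W^*(\circ)\le\mathcal R_W^*(E)+\frac12\int\beta\,dW.$$

(b) If $W$ is regular, with Jordan decomposition $dW=dW^+-dW^-$, then

$$\mathcal R_W^*(\circ)-\mathcal R_W^*(E)\le\frac12\int\beta\,dW^++\int\frac{D_E(t)}t\,dW^-(t).$$

(c) For regular $W$, we have $\operatorname{Reg}(W_n)\to0$ if and only if $W$ is nondecreasing. In that case the convergence is exponential in $n$. Otherwise $\liminf_n\operatorname{Reg}(W_n)>0$.

By (b), an embedding can beat one-hot by more than the $\beta$ term only by losing information at noise levels where the weight is falling. Appendix C proves this theorem and the results of the next section.

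## 4 Consequences for Training

### 4.1 Remaining Improvement from a Given Embedding

For any embedding, define

$$g_E(t)=B_E(t)-M_E(t)=\frac1L\sum_\ell\mathbb E\sum_{v\ne v'}q_{\ell v}q_{\ell v'}\langle e_v,e_{v'}\rangle.$$

This is the overlap between distinct tokens, weighted by how often the posterior confuses them. Theorem 1 says that $g_E+\beta\ge0$.

**Corollary 1.** If $W$ is nondecreasing and $W(0+)=0$, then every embedding $E_0$ satisfies

$$\delta_{\rm rep}(E_0)\le\frac12\int(g_{E_0}+\beta)\Big(W\frac{dt}t+dW\Big).$$

The right side involves only the two Bayes error curves of $E_0$ itself. For these weights, it replaces the assumption of Jiang et al. by a condition on the frozen embedding alone.

If distinct tokens have inner products at most $\epsilon$, then $g_{E_0}\le\epsilon B_{E_0}$ for every text. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with probability at least $1/2$ once $d\ge4\epsilon^{-2}\log V$. Near-optimal fixed embeddings therefore need only logarithmic dimension.

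### 4.2 Brier Loss as a Code Length

**Corollary 2.** Under likelihood weighting, $\mathcal R_W^*(\circ)=h$ and $\mathcal R^*_W(E)\ge h-1$ for every embedding. Moreover, for any embedding and any measurable predictor $p$, the loss

$$\mathcal L(y)=\frac12\int_0^\infty\sum_\ell\mathbb E\big[\|p_\ell(Z,t)-\delta_{y_\ell}\|^2\,\big|\,Y=y\big]\,dt$$

satisfies $\sum_{y\in[V]^L}e^{-\mathcal L(y)}\le e^L$.

Hence every Brier-trained network defines a language model whose negative log-likelihood is at most $\mathcal L(y)$ plus one nat per token, on every sequence. The slack does not depend on the vocabulary or the embedding. We do not claim that one nat is optimal. Three equiprobable tokens on an equilateral triangle have $\mathcal R^*_W=\frac23h$, so at least $\frac13\log3$ is needed.

### 4.3 Truncated Noise Schedules

Practical schedules, including that of TIBF, stop at a finite SNR and so are not monotone. Suppose a regular $W$ is nondecreasing before $T$ and zero from $T$ on. Since $D_E\le h-I_E$, Theorem 4(b) bounds the gain over one-hot by the $\beta$ term plus

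$$\frac{W(T-)}T\cdot\frac{H(Y\mid Z)}L,$$

where $Z$ is the observation under $E$ at SNR $T$. Thus one-hot is nearly optimal among embeddings that leave little uncertainty at the end of the schedule. The risk minimizer need not be such an embedding.

**Proposition 1 (Information loss at the optimum).** Let $W=\mathbf 1_{[1/2,1)}$. There are texts, indexed by $n$, that the one-hot observation at SNR $n$ determines with probability tending to one, and for which the following holds. For large $n$, every embedding that minimizes $\mathcal R^*_{W_n}$ up to $o(1)$ has $H(Y\mid Z)\ge H(Y)/6$ at SNR $n$.

Joint Brier training can therefore destroy decodability even with a perfect network and exact optimization. This is a reason to freeze that does not rely on $\delta_{\rm rep}$ being small.

### 4.4 Comparison with Cross-Entropy

The near-optimality of one-hot does not extend to tokenwise cross-entropy. Write $C_E(t)=L^{-1}\sum_\ell H(Y_\ell\mid Z)$ for its Bayes risk.

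**Proposition 2.** For every nonzero regular $W$, there are $c>0$, texts and embeddings $E_n$ such that

$$\int_0^\infty(C_\circ-C_{E_n})\,W_n\,\frac{dt}t\ge cn\qquad\text{for all large }n.$$

## 5 Related Work

### 5.1 Token Representations in Language Flows

The closest work is Jiang et al. (2026, Appendix B), which introduces $\delta_{\rm rep}$ and notes that joint updates can trade the Bayes term against the fitting term. Davis et al. (2026) observe that well-separated embeddings have approximately the nearest-neighbor error rate of one-hot vectors. Our comparison includes context and covers all normalized embeddings.

Yang et al. (2026) report much better perplexity with learned embeddings than with frozen one-hot vectors. This is consistent with our results, since their measurements include the fitting error of a finite network.

### 5.2 Signal Design for Gaussian Channels

Mulgund (2026a, 2026b) proved the weak simplex conjecture: the regular simplex minimizes decoding error for one equiprobable message. That result is exact at every SNR. It does not cover unequal priors, dependent messages or the Brier loss.

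Concavity of information in the matrix SNR is due to Lamarca (2009); see also Payaró and Palomar (2009) and Reeves et al. (2018). Together with symmetry, it shows that the simplex maximizes information under a uniform prior. Theorem 1 removes the symmetry assumption at an asymptotically exact cost. We know of no earlier version of this bound or of Theorems 2–4.

We also use three classical ideas. These are Laplace transforms for sums of independent exponential weights (Derrida, 1981), the threshold for orthogonal signals (Gallager, 1968), and superposition coding (Cover, 1972).

### 5.3 Loss Weighting and Likelihood

Reconstruction error integrated over SNR yields entropy and likelihood bounds (Guo et al., 2005; Kingma et al., 2021). Corollary 2 gives a counterpart for the Brier loss under an arbitrary embedding. Kingma and Gao (2023) use a different monotonicity condition to identify which weighted diffusion objectives are evidence bounds under noise augmentation.

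## 6 Conclusion

A normalized token embedding adds almost no information to the one-hot observation. It can change when tokens are recovered, and at high SNR condition (4) describes exactly which changes are possible. Under the Brier loss, one fixed embedding is asymptotically optimal for all texts precisely when the weight is nondecreasing in log-SNR. For other weights, gains require a loss of information. Our lower bounds use synthetic texts and embeddings of unrestricted dimension. The corresponding characterization in a small fixed dimension, and the effect of the embedding on the fitting term, are not settled here.

## A Information Bounds for Arbitrary Embeddings

### A.1 Concavity in the Gram Matrix

We use the following known result (Reeves et al., 2018, Lemma 4; restated in Reeves et al., 2019, Eqs. (9)–(10)). Let $X$ be a finitely supported random vector and let $\xi$ be an independent standard Gaussian vector. Then $S\mapsto I(X;S^{1/2}X+\xi)$ is concave on positive semidefinite matrices, with gradient $\frac12\mathbb E\operatorname{Cov}(X\mid S^{1/2}X+\xi)$. Both expressions are continuous on the closed cone.

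Take $X=(\delta_{Y_1},\dots,\delta_{Y_L})$ and $S=\mathrm{Id}_L\otimes K$, where $K\succeq0$ is $V\times V$. Let $\mathcal I(K)$ be the information per token, and put

$$\Sigma(K)=\frac1L\sum_\ell\mathbb E\big[\operatorname{diag}(q_\ell)-q_\ell q_\ell^\top\big].$$

A concave function lies below its tangents, so

$$\mathcal I(K')\le\mathcal I(K)+\tfrac12\langle\Sigma(K),K'-K\rangle. \tag{A.1}$$

The observation under $E$ at SNR $t$ is equivalent to the case $K=tG$. Indeed, at each position both have a sufficient statistic with conditional law $\mathcal N(K\delta_{Y_\ell},K)$. Therefore

$$I_E(t)=\mathcal I(tG),\qquad B_E(t)=\operatorname{tr}\Sigma(tG),\qquad M_E(t)=\langle\Sigma(tG),G\rangle.$$

Taking $K=tG$ and $K'=u\,\mathrm{Id}$ in (A.1) gives

$$I_\circ(u)-\frac u2B_E(t)\le I_E(t)-tI_E'(t)\qquad(u\ge0,\ t>0). \tag{A.2}$$

The case $u=t$ reads

$$D_E(t)\le\frac t2\,g_E(t). \tag{A.3}$$

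### A.2 Posterior Confusions under One-Hot Observations

**Lemma 1.** Let one token have an arbitrary prior $\omega$, and let $q$ be its posterior under the one-hot observation at SNR $t$. For every positive semidefinite $G$ with unit diagonal,

$$-\sum_{v\ne v'}G_{vv'}\,\mathbb E[q_vq_{v'}]\le\beta(t).$$

*Proof.* Under pure noise, the likelihood ratios $A_v=e^{\sqrt tz_v-t/2}$ are independent copies of $A$. The observation has density $S=\sum_v\omega_vA_v$ relative to pure noise, and $q_v=\omega_vA_v/S$. Set

$$\Phi(s)=\prod_v\phi(\omega_vs),\qquad \lambda_v(s)=\omega_v\frac{\psi(\omega_vs)}{\phi(\omega_vs)}.$$

Write $1/S=\int_0^\infty e^{-sS}ds$. For $v\ne v'$, independence gives

$$\mathbb E[q_vq_{v'}]=\mathbb E_{\rm noise}\frac{\omega_vA_v\,\omega_{v'}A_{v'}}S=\int_0^\infty\Phi\,\lambda_v\lambda_{v'}\,ds. \tag{A.4}$$

Since $G\succeq0$ has unit diagonal, $-\sum_{v\ne v'}G_{vv'}\lambda_v\lambda_{v'}\le\sum_v\lambda_v^2$ for each $s$. Since $\Phi(s)\le\phi(\omega_vs)$,

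$$\int_0^\infty\Phi\lambda_v^2\,ds\le\omega_v^2\int_0^\infty\frac{\psi(\omega_vs)^2}{\phi(\omega_vs)}\,ds=\omega_v\beta(t).$$

Summing over $v$ completes the proof. ∎

### A.3 Estimates for the Error Function

**Lemma 2.** The function in (1) satisfies $\beta(t)\le e^{-t/4}$ and $\int_0^\infty\beta\,dt\le2$. As $t\to\infty$, uniformly over integers $1\le m\le t^2+1$,

$$\int_0^\infty\psi^2\phi^{m-2}\,ds\sim\frac12\sqrt{\frac\pi t}\,e^{-t/4}. \tag{A.5}$$

The case $m=1$ is $\beta(t)$.

*Proof.* Let $A_1,A_2$ be independent copies of $A$. Their product and their ratio are independent, so

$$b(t):=\int_0^\infty\psi^2ds=\mathbb E\frac{A_1A_2}{A_1+A_2}=\frac12e^{-t/4}\,\mathbb E\operatorname{sech}\big(\sqrt{t/2}\,N\big).$$

Hence $b\le\frac12e^{-t/4}$. Since $\int_{\mathbb R}\operatorname{sech}=\pi$, the function $b$ is asymptotic to the right side of (A.5).

**Pointwise bound.** The function $\lambda=\psi/\phi$ is nonincreasing because $\phi$ is log-convex. The function $\phi$ is also nonincreasing, and it has mean $1/2$ under the probability measure $\psi\,ds$. Chebyshev's association inequality gives

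$$b=\int\lambda\phi\,\psi\,ds\ge\frac12\int\lambda\,\psi\,ds=\frac\beta2.$$

**Integral bound.** Define

$$F(t)=\int_0^\infty\frac{\phi\log\phi+1-\phi}{s^2}\,ds\ge0.$$

At $t=0$ we have $\phi=e^{-s}$, so $F(0)=1$. Gaussian integration by parts gives $\partial_t\phi=\frac12s^2\phi''$. By Tonelli's theorem and integration by parts in $s$,

$$F(0)-F(T)=\frac12\int_0^T\!\!\int_0^\infty(-\log\phi)\,\phi''\,ds\,dt=\frac12\int_0^T\beta\,dt.$$

The boundary term $\psi\log\phi$ vanishes at zero because $\phi(0)=1$. It vanishes at infinity because $\psi\le e^{t/2}\sqrt\phi$ by Cauchy–Schwarz. Thus $\int_0^\infty\beta\,dt\le2$.

**Asymptotics.** Put $s_0=e^{t/8}$. On $[0,s_0]$,

$$1-\phi\le\sqrt{s_0}\;\mathbb E\sqrt A=e^{-t/16},$$

so $\phi^{m-2}\to1$ uniformly there. From $x^{5/8}e^{-x}\le1$ we get $\psi(s)\le s^{-5/8}\,\mathbb EA^{3/8}=s^{-5/8}e^{-15t/128}$. Therefore

$$\int_{s_0}^\infty\psi^2ds\le4e^{-17t/64}=o(b).$$

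This proves (A.5) for $m\ge2$.

For $m=1$, put $s_1=e^{t/2}$. The median of $A$ is $1/s_1$, so $\phi\ge1/(2e)$ on $[s_0,s_1]$, and this interval contributes $o(b)$. The remaining part is

$$\int_{s_1}^\infty\lambda\psi\,ds\le\lambda(s_1)\phi(s_1)=\psi(s_1)\le1/s_1=o(b).\qquad∎$$

### A.4 Proof of Theorem 1

Apply (A.1) with $K=t\,\mathrm{Id}$ and $K'=tG$. With posteriors taken under the one-hot observation,

$$I_E(t)-I_\circ(t)\le-\frac t{2L}\sum_\ell\sum_{v\ne v'}G_{vv'}\,\mathbb E[q_{\ell v}q_{\ell v'}].$$

Fix $\ell$ and condition on the other observations $Z_{-\ell}$. The noise $\xi_\ell$ is independent of $(Y,Z_{-\ell})$. Hence $q_\ell$ is the single-token posterior for the prior $\omega_v=\Pr(Y_\ell=v\mid Z_{-\ell})$. Lemma 1 now gives $D_E\ge-\frac t2\beta$. Combining this with (A.3) gives $g_E\ge-\beta$, which proves (2).

For sharpness, let $L=1$ and let $Y$ be uniform on $m=\lceil t^2\rceil$ tokens. By (A.4), at every SNR,

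$$B_\circ=(m-1)\int_0^\infty\psi^2\phi^{m-2}\,ds.$$

Let $E$ be the regular simplex, $e_v=\sqrt{m/(m-1)}\,(\delta_v-\mathbf 1/m)$. Its observation at SNR $t$ is a translate of the one-hot observation at SNR $t+t/(m-1)$. Since $t/(m-1)\to0$, (A.5) yields

$$I_E(t)-I_\circ(t)=\frac12\int_t^{t+t/(m-1)}B_\circ(u)\,du\sim\frac{\sqrt{\pi t}}4e^{-t/4}.$$

By the case $m=1$ of (A.5), this matches $\frac t2\beta(t)$. ∎

## B Analysis of Recovery Curves

### B.1 Proof of Theorem 2

Since $2I_\circ'=B_\circ$ is nonincreasing, for $0\le b\le1$ we have

$$\sup_{u\ge0}\,[2I_\circ(u)-ub]=\int_0^\infty(B_\circ(u)-b)_+\,du=\int_b^1\tau_\circ(y)\,dy.$$

Optimizing (A.2) over $u$ therefore gives

$$\int_{B_E(t)}^1\tau_\circ(y)\,dy\le2\big(I_E-tI_E'\big)=-2t^2\Big(\frac{I_E}t\Big)'.$$

Divide by $t^2$ and integrate over $t\ge T$. On the left, use Tonelli's theorem and the equivalence of $B_E(t)\le y$ with $t\ge\tau_E(y)$. On the right, use that $I_E$ is bounded. This gives

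$$\int_0^1\frac{\tau_\circ(y)}{\max\{T,\tau_E(y)\}}\,dy\le\frac{2I_E(T)}T=\frac{2I_\circ(T)}T-\frac{2D_E(T)}T.$$

With $x=B_E(T)$, the left side equals $\int_0^x\tau_\circ/\tau_E+T^{-1}\int_x^1\tau_\circ$. Also,

$$2I_\circ(T)=\int_0^1\min\{T,\tau_\circ(y)\}\,dy\le xT+\int_x^1\tau_\circ(y)\,dy.$$

The last integral is at most $2h$, so it can be cancelled. This proves the first inequality in (3), and Theorem 1 gives the second. ∎

### B.2 The Threshold for Orthogonal Signals

We include a short proof of the following classical fact.

**Lemma 3.** Let $U$ be uniform on $[m]$ and let $X=\sqrt u\,\delta_U+\xi$. Suppose that $m\to\infty$ and $u/(2\log m)\to c>0$. If $c>1$, then $U$ can be recovered with probability tending to one. If $c<1$, then every estimator succeeds with probability tending to zero, and the total variation distance between $X$ and $\xi$ tends to zero.

*Proof.* The first claim follows from $\max_i\xi_i\le(1+o_P(1))\sqrt{2\log m}$.

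For the second, fix $c<c'<1$. Under pure noise, let $A_i$ be the likelihood ratios and put $\bar A_i=A_i\mathbf 1\{A_i\le m^{c'}\}$. Then

$$\epsilon:=\mathbb E(A_i-\bar A_i)=\Pr\big(u/2+\sqrt uN>c'\log m\big)\to0.$$

The optimal success probability is $m^{-1}\mathbb E\max_iA_i\le m^{c'-1}+\epsilon$. Since $\mathbb E\bar A_i^2\le m^{c'}$, we also have

$$\mathbb E\Big|\frac1m\sum_iA_i-1\Big|\le2\epsilon+m^{(c'-1)/2}.\qquad∎$$

### B.3 Nested Texts and Hierarchical Embeddings

**Lemma 4.** Let $0<s_1\le\dots\le s_L$ and $a_1,\dots,a_L>0$. Suppose that $\theta_j=s_j/a_j$ is nondecreasing and that

$$\sum_{j\ge k}a_j\le L-k+1\qquad(1\le k\le L). \tag{B.1}$$

Then there are texts and embeddings $E_n$, indexed by $n\ge1$, such that for all but finitely many $r>0$,

$$B_\circ(nr)\to\frac{\#\{j:s_j>r\}}L,\qquad B_{E_n}(nr)\to\frac{\#\{j:\theta_j>r\}}L.$$

Both errors are at most $Ce^{-cr}$, with $C,c>0$ independent of $n$ and $r$.

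*Proof.* **The text.** Let $U_1,\dots,U_L$ be independent, with $U_j$ uniform on $m_j=\lceil e^{ns_j/2}\rceil$ values. The vocabulary consists of all prefixes $(u_1,\dots,u_k)$, including an unused empty prefix. Set $Y_k=(U_1,\dots,U_k)$.

**The embedding.** For $j\ge1$, let $c_{kj}$ be the length of

$$[L-k,\,L-k+1]\ \cap\ \Big[\sum_{i>j}a_i,\ \sum_{i\ge j}a_i\Big].$$

By (B.1), the second interval lies in $[0,L-j+1]$. Hence $c_{kj}=0$ for $k<j$, and $\sum_kc_{kj}=a_j$. Also $c_{k0}:=1-\sum_{j\ge1}c_{kj}\ge0$. Define the unit vectors

$$e_{(u_1,\dots,u_k)}=\sum_{j=0}^k\sqrt{c_{kj}}\;\delta_{(u_1,\dots,u_j)},$$

and embed the empty prefix by its own basis vector. The choice $a_j\equiv1$ gives the one-hot embedding, so it suffices to treat $E_n$.

Let $\Pi_j$ project onto the coordinates of prefixes of length $j$. The likelihood shows that

$$X_j=a_j^{-1/2}\sum_k\sqrt{c_{kj}}\;\Pi_jZ_k=\sqrt{ta_j}\;\delta_{Y_j}+\xi_j',\qquad j=1,\dots,L,$$

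are sufficient statistics, and the $\xi_j'$ are independent standard Gaussian vectors. Given $U_1,\dots,U_{j-1}$, the vector $X_j$ is an orthogonal signal for $U_j$ padded with pure noise. At $t=nr$, its ratio in Lemma 3 tends to $r/\theta_j$.

**Recovered tokens.** Let $r$ differ from every $\theta_j$. Let $k$ be the first index with $\theta_k>r$, or $L+1$ if there is none. Successive decoding recovers $U_1,\dots,U_{k-1}$ with probability tending to one. The Brier error at each position $j<k$ therefore tends to zero.

**Unrecovered tokens.** Suppose $k\le L$. If $k<L$, apply Lemma 3 conditionally on $U_1,\dots,U_{L-1}$. It shows that replacing $X_L$ by independent noise changes the law of $(U_1,\dots,U_{L-1},X_1,\dots,X_L)$ by $o(1)$ in total variation. Discard $U_{L-1}$ and repeat for $X_{L-1}$, stopping once $X_{k+1}$ has been replaced. Thus, when estimating $U_k$, we may treat $X_{k+1},\dots,X_L$ as pure noise.

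Now reveal $U_1,\dots,U_{k-1}$ to the estimator. Only $X_k$ is then informative about $U_k$, so by Lemma 3 the success probability tends to zero. Each $Y_j$ with $j\ge k$ determines $U_k$. Hence $\mathbb E\|q_j\|^2\le\mathbb E\max_vq_{jv}\to0$, and the Brier error at these positions tends to one.

**Tail bound.** By a union bound, successive decoding of the whole text fails with probability at most $\sum_jm_je^{-nra_j/4}$. The Brier error is at most twice this probability. For $r\ge4\theta_L$ it is therefore at most $4\sum_je^{-ra_j/8}$. For smaller $r$ it is at most one. ∎

### B.4 Proof of Theorem 3

**Necessity.** Pass to a subsequence along which both curves converge almost everywhere. For almost every $x$, the SNR $T_k=\tau_{E_k}(x)\sim n_k\theta(x)$ is eventually finite and tends to infinity. Continuity gives $B_{E_k}(T_k)=x$. Theorem 2 and Fatou's lemma yield (4) at such $x$, and continuity in $x$ extends it to $[0,1]$.

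**Sufficiency.** Fix $L$ and set

$$s_j=\theta_\circ\Big(\frac{L-j+1}L\Big),\qquad\theta_j=\theta\Big(\frac{L-j}L\Big),\qquad a_j=\frac{s_j}{\theta_j}.$$

Both $s_j$ and $\theta_j$ are nondecreasing. On $J_j=\big(\frac{L-j}L,\frac{L-j+1}L\big)$ we have $a_j\le\theta_\circ/\theta$, so (4) implies (B.1).

Lemma 4 gives $\tau_\circ/n\to s_j$ and $\tau_{E_n}/n\to\theta_j$ on $J_j$. As $L\to\infty$, these step functions converge almost everywhere to the monotone functions $\theta_\circ$ and $\theta$. Convergence in measure is metrizable, so a diagonal sequence attains the pair. ∎

## C Risk Analysis under General Noise Weights

### C.1 Proof of Theorem 4(a) and (b)

Using $B_\circ=2I_\circ'$ and $M_E=2I_E'$, we rewrite (A.3) as

$$\frac{B_\circ(t)-B_E(t)}{2t}\le\Big(\frac{D_E(t)}t\Big)'.$$

The right side is absolutely integrable away from zero, since $I_\circ/t$ and $I_E/t$ both decrease to zero. Multiply by a regular $W\ge0$ and integrate. Fubini's theorem gives

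$$\mathcal R^*_W(\circ)-\mathcal R^*_W(E)\le-\int\frac{D_E(t)}t\,dW(t).$$

Applying $-D_E/t\le\beta/2$ to the part $dW^+$ proves (b).

Write $\mathcal R_T$ for the risk with weight $\mathbf 1_{[T,\infty)}$. Part (b) gives

$$\mathcal R_T(\circ)\le\mathcal R_T(E)+\tfrac12\beta(T). \tag{C.1}$$

For $W$ as in (a), Tonelli's theorem gives $\mathcal R_W^*=\int\mathcal R_T\,dW(T)$. Integrating (C.1) proves (a). ∎

### C.2 Proof of Theorem 4(c)

If $W$ is nondecreasing and vanishes on $(0,r_0)$, then (a) gives $\operatorname{Reg}(W_n)\le\frac12W(\infty)e^{-nr_0/4}$.

**A gain over one-hot.** Suppose $W$ is not nondecreasing. It is right-continuous with countably many jumps, so it has continuity points $s_1<s_2$ with $W(s_1)>W(s_2)$. Apply Lemma 4 with $L=2$ and $(a_1,a_2)=(1+\rho,1-\rho)$. Dominated convergence gives

$$\mathcal R^*_{W_n}(\circ)-\mathcal R^*_{W_n}(E_n)\to\frac14\int_{s_1/(1+\rho)}^{s_1}W\frac{dr}r-\frac14\int_{s_2}^{s_2/(1-\rho)}W\frac{dr}r. \tag{C.2}$$

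The limit equals $\frac\rho4(W(s_1)-W(s_2))+o(\rho)$. Fix $\rho>0$ small enough to make it positive.

**Other fixed embeddings.** Fix $n$, and let $V_0$ be the vocabulary size of this text. For each $V$, choose an embedding $E^{(V)}$ whose worst-case $\delta_{\rm rep}$ is at most $\operatorname{Reg}(W_n)+1/V$.

Color each pair of tokens by its inner product, rounded to a finite grid. By Ramsey's theorem and compactness, along a subsequence of $V$ there are sets of tokens, of size tending to infinity, whose pairwise inner products converge uniformly to one number $\varrho$. Positive semidefiniteness forces $\varrho\ge0$.

Place the text on $V_0$ of these tokens. Their Gram matrices converge to $(1-\varrho)\mathrm{Id}+\varrho\mathbf 1\mathbf 1^\top$. This limit is equivalent to the one-hot observation at SNR $(1-\varrho)t$, so its Brier error is at least $B_\circ(t)$. Continuity of $\Sigma$ and Fatou's lemma give

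$$\liminf_V\mathcal R^*_{W_n}(E^{(V)})\ge\mathcal R^*_{W_n}(\circ).$$

Hence $\operatorname{Reg}(W_n)$ is at least the left side of (C.2), whose limit is positive. ∎

### C.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Write $g=g_{E_0}$ and $D=D_{E_0}$. Then $B_{E_0}-B_\circ=g-2D'$, and integration by parts gives

$$\mathcal R_T(E_0)-\mathcal R_T(\circ)=\frac12\int_T^\infty g\,\frac{dt}t+\frac{D(T)}T-\int_T^\infty\frac D{t^2}\,dt.$$

Insert the bounds $-\frac t2\beta\le D\le\frac t2g$ and add (C.1). For every $E$,

$$\mathcal R_T(E_0)\le\mathcal R_T(E)+\frac12\int_T^\infty(g+\beta)\frac{dt}t+\frac12(g+\beta)(T).$$

Integrating against $dW(T)$ proves the claim. ∎

**Corollary 2.** The identity $\mathcal R_W^*(\circ)=h$ was noted in Section 2.1. Suppose $\mathcal R^*_W(E)<\infty$. Then $B_E(t)\to0$, so all tokens are asymptotically determined and $I_E(t)\to h$. By Theorem 1 and Lemma 2,

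$$\mathcal R^*_W(E)=\frac12\int_0^\infty B_E\,dt\ge\frac12\int_0^\infty(M_E-\beta)\,dt\ge h-1.$$

No predictor beats the Bayes risk, so $\mathbb E_P\mathcal L\ge H(P)-L$ for every law $P$ on $[V]^L$. The function $\mathcal L$ does not depend on $P$. If $\mathcal L\equiv\infty$, the claim is trivial. Otherwise choose $P\propto e^{-\mathcal L}$, for which $H(P)-\mathbb E_P\mathcal L=\log\sum_ye^{-\mathcal L(y)}$. This logarithm is therefore at most $L$. ∎

### C.4 Proof of Proposition 1

Apply Lemma 4 with $L=2$, $s_1=s_2=0.9$ and $(a_1,a_2)=(3/2,1/2)$. Then $h\sim0.45\,n$, and the one-hot observation at SNR $n$ determines the text with probability tending to one. The thresholds of $E_n$ are $0.6$ and $1.8$, so

$$\mathcal R^*_{W_n}(\circ)-\mathcal R^*_{W_n}(E_n)\to\frac12\log1.8-\frac14\log2.4=\frac14\log1.35.$$

Any embedding $E$ that minimizes the risk up to $o(1)$ gains at least this much in the limit. Theorem 4(b) gives

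$$\frac14\log1.35-o(1)\le\frac12\beta(n/2)+\frac{D_E(n)}n\le o(1)+\frac{H(Y\mid Z)}{Ln},$$

where $Z$ is observed under $E$ at SNR $n$. Since $\log1.35>0.3$, the constant on the left exceeds $0.45/6$. ∎

### C.5 Proof of Proposition 2

Choose $s$ with $\int_0^sW\,dr>0$. Apply Lemma 4 with $L=2$, $s_1=s_2=s$ and $(a_1,a_2)=(1+\rho,1-\rho)$.

Let $\eta_n(u)$ be the conditional entropy of a uniform orthogonal signal with $\lceil e^{ns/2}\rceil$ values at SNR $u$. It equals half the integral of that signal's Brier error over $[u,\infty)$. Lemma 4 with $L=1$ therefore gives

$$\eta_n(nr)/n\to\tfrac12(s-r)_+,$$

with a bound that decays exponentially in $r$, uniformly in $n$.

For $E_n$, the statistics $X_1,X_2$ and the chain rule give

$$2C_{E_n}(t)\le2\eta_n(a_1t)+\eta_n(a_2t).$$

For one-hot, $I_\circ'\le\frac12$ gives $H(Y_2\mid Z)=H(Y\mid Z)\ge ns-t$. Also $H(Y_1\mid Z)=H(Y\mid Z)-\eta_n(t)$. Hence

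$$\liminf_n\ 2C_\circ(nr)/n\ge\tfrac32(s-r)_+.$$

By Fatou's lemma and dominated convergence, the lower limit of $n^{-1}\int(C_\circ-C_{E_n})W_n\,dt/t$ is at least

$$\frac14\int_0^\infty\Big[3(s-r)_+-2\big(s-(1+\rho)r\big)_+-\big(s-(1-\rho)r\big)_+\Big]W(r)\,\frac{dr}r=\frac\rho4\int_0^sW\,dr+o(\rho).$$

This is positive for small $\rho>0$. ∎
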